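\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qmod}[1]{\mathrm{QM}[#1]}
\newcommand{\ideal}[1]{\mathrm{Ideal}[#1]}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\fsos}{f_{k,\mathrm{sos}}}
\newcommand{\fmom}{f_{k,\mathrm{mom}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of tightness]{A short proof of tightness for matrix polynomial optimization with Lagrange multiplier expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the Moment-SOS hierarchy for matrix polynomial optimization, strengthened by a polynomial expression for the Lagrange multiplier matrix. Huang, Nie, Wang and Xie proved that this hierarchy is tight when the minimum is attained at a KKT point and an Archimedean condition holds. We give a short proof of their theorem under the same hypotheses. Since a square-zero matrix has trace zero, some nonzero univariate polynomial in the objective belongs to the KKT ideal. One Hermite interpolation then turns a single certificate for a nearly optimal lower bound into certificates of bounded degree for bounds arbitrarily close to the minimum. No decomposition of the KKT variety or its ideal is needed.
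\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial in $x=(x_1,\dots,x_n)$, and let $G$ be a symmetric $m$-by-$m$ matrix of real polynomials in $x$. We are interested in the optimal value $f_{\min}$ of
\begin{equation}\label{mpo}
\left\{\begin{array}{rl}
\min\limits_{x\in\re^n} & f(x)\\
\st & G(x)\succeq 0.
\end{array}\right.
\end{equation}

Lasserre's Moment-SOS hierarchy \cite{Las01} was extended to \eqref{mpo} in \cite{HL06,SH06}. Under an Archimedean condition, its lower bounds tend to $f_{\min}$. They need not reach $f_{\min}$ at a finite order, although they do if every minimizer satisfies suitable regularity conditions \cite{HN25}.

Another way to obtain finite convergence is to impose optimality conditions as extra constraints. For scalar problems, this has been done with gradient ideals \cite{NDS06}, Karush-Kuhn-Tucker (KKT) ideals \cite{DNP07}, Jacobian minors \cite{Nie13}, and Lagrange multiplier expressions \cite{Nie19}. Huang, Nie, Wang and Xie \cite{HNWX} carried the last approach over to \eqref{mpo}. Their main theorem says that the resulting hierarchy is tight, that is, exact at all large orders. Its proof analyzes the rank of $G$ along curves in the KKT variety, splits the KKT ideal into pieces, builds four kinds of certificates, and glues them together. Huang and Xie \cite{HX26} later followed the same route for copositivity over the semidefinite cone. We know of no other proof.

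\subsection*{Contributions}
For a symmetric matrix $\Lambda$, let $\nabla G(x)^*[\Lambda]$ be the vector whose $i$th entry is $\tr(G_{x_i}(x)\Lambda)$, where the subscript $x_i$ denotes the partial derivative. We call $(u,\Lambda)$ a KKT pair, and $u\in\re^n$ a KKT point, if $\Lambda$ is real symmetric and
\begin{equation}\label{kkt}
\nabla f(u)=\nabla G(u)^*[\Lambda],\quad G(u)\Lambda=0,\quad G(u)\succeq0,\quad \Lambda\succeq0 .
\end{equation}
In \cite{HNWX}, the multiplier $\Lambda$ is replaced by a symmetric matrix polynomial $\Theta(x)$, and the Moment-SOS hierarchy is applied to
\begin{equation}\label{strong}
\left\{\begin{array}{rl}
\min & f(x)\\
\st & \nabla f(x)-\nabla G(x)^*[\Theta(x)]=0,\quad G(x)\Theta(x)=0,\\
 & G(x)\succeq0,\quad \Theta(x)\succeq0 .
\end{array}\right.
\end{equation}
Let $J$ be the ideal generated by the equations in \eqref{strong}. We prove the tightness theorem \cite[Theorem~4.2]{HNWX} in full, using two observations.

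\begin{itemize}
\item[i)] If $AB=BA=0$, then $(A'B)^2=0$ for every derivation, so $\tr(A'B)=0$. Applied to $G$ and $\Theta$, this gives a nonzero univariate polynomial $p$ with $p(f)\in J$.

\item[ii)] Fix $a<f_{\min}$ such that $p$ has no root in $[a,f_{\min})$. For every $\gamma\in(a,f_{\min})$, interpolation gives univariate polynomials $s,q$ with
\begin{equation}\label{key}
f-\gamma=s(f)^2\,(f-a)+q(f)\,p(f),\qquad \deg(s),\ \deg(q)<\deg(p).
\end{equation}
Thus one certificate for $f-a$ yields certificates for all these $f-\gamma$, with a degree bound independent of $\gamma$.
\end{itemize}

The certificate for $f-a$ comes from the matrix version of Putinar's Positivstellensatz. This is the standard theorem behind asymptotic convergence, and the proof in \cite{HNWX} needs it too. Everything else we quote is textbook material.

Section~\ref{sc:pre} fixes notation and states the quoted results. Section~\ref{sc:hier} states the theorem and relates the proof to earlier work. The proof is in Section~\ref{sc:proof}, and Section~\ref{sc:dis} discusses the role of the Archimedean condition.

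\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
We write $\re[x]$ for the real polynomials in $x$, and $\re[t]$ for those in one variable $t$. The degree of a polynomial vector or matrix is the largest total degree of an entry, with $\deg(0)=0$. The column vector $[x]_r$ lists the monomials of degree at most $r$.

\subsection{Quadratic modules and localizing matrices}
Let $h=(h_1,\dots,h_\ell)$ be a tuple of polynomials, and let $G,\Theta$ be symmetric $m$-by-$m$ matrix polynomials. The ideal $\ideal{h}$ and the quadratic module $\qmod{G,\Theta}$ consist, respectively, of the finite sums
\[
\sum_i \phi_ih_i \qquad\text{and}\qquad
\sum_j\big(b_j^2+v_j^TGv_j+w_j^T\Theta w_j\big),
\]
where $\phi_i,b_j\in\re[x]$ and $v_j,w_j\in\re[x]^m$. The truncations $\ideal{h}_{2k}$ and $\qmod{G,\Theta}_{2k}$ are obtained by requiring each of $\phi_ih_i$, $b_j^2$, $v_j^TGv_j$, $w_j^T\Theta w_j$ to have degree at most $2k$. We call $\ideal{h}+\qmod{G,\Theta}$ \emph{Archimedean} if it contains $R-\|x\|^2$ for some $R>0$. Scherer and Hol extended Putinar's Positivstellensatz \cite{Put93} as follows.

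\begin{theorem}[\cite{SH06}]\label{thm:SH}
If $\ideal{h}+\qmod{G,\Theta}$ is Archimedean, then it contains every polynomial that is strictly positive on
$\{x\in\re^n: h(x)=0,\ G(x)\succeq0,\ \Theta(x)\succeq0\}$.
\end{theorem}

The statement in \cite{SH06} has one matrix constraint. To get the form above, apply it to $\diag(G,\Theta,h_1,-h_1,\dots,h_\ell,-h_\ell)$. The quadratic module of this matrix is $\ideal{h}+\qmod{G,\Theta}$, because every polynomial is a difference of two squares.

A real vector $y=(y_\alpha)_{|\alpha|\le 2k}$ defines a linear functional on polynomials of degree at most $2k$ by $\langle x^\alpha,y\rangle=y_\alpha$. We apply it to matrices entrywise. The localizing matrix of a matrix polynomial $H$ is
\[
L_H^{(k)}[y]:=\big\langle H\otimes[x]_r[x]_r^T,\,y\big\rangle,\qquad r=k-\lceil\deg(H)/2\rceil,
\]
and the moment matrix is $M_k[y]:=L_1^{(k)}[y]$.

\subsection{Some basics in algebra}\label{sc:alg}
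A \emph{derivation} of a field $F\supseteq\re$ is an $\re$-linear map $c\mapsto c'$ from $F$ to $F$ with $(bc)'=b'c+bc'$. It satisfies the chain rule $(g(\xi))'=\sum_i g_{x_i}(\xi)\,\xi_i'$ for $g\in\re[x]$ and $\xi\in F^n$. Applied entrywise, it satisfies the product rule for matrices. We use three standard facts.

\begin{itemize}
\item[(A)] If an ideal of a commutative ring is disjoint from a multiplicatively closed set $S\ni 1$, then it lies in a prime ideal disjoint from $S$.

\item[(B)] If $F$ is a finitely generated field extension of $\re$ and $\tau\in F$ is transcendental over $\re$, then $F$ has a derivation with $\tau'=1$. Indeed, complete $\tau$ to a transcendence basis and take $\partial/\partial\tau$. It extends to $F$, since derivations extend to finite separable extensions \cite[Chapter~VIII, \S5]{Lang}.

\item[(C)] (Hermite interpolation.) Let $p\in\cpx[t]$ be nonconstant, and let $\rho$ be holomorphic near the roots of $p$. There is a unique $s\in\cpx[t]$ with $\deg(s)<\deg(p)$ such that $\rho-s$ vanishes at each root of $p$ to at least the multiplicity of that root.
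\end{itemize}

\section{The strengthened matrix Moment-SOS hierarchy}\label{sc:hier}

From now on, $\Theta$ is a symmetric $m$-by-$m$ matrix polynomial. The tuple $h=(h_1,\dots,h_\ell)$ lists the entries of $G\Theta$ and $\nabla f-\nabla G^*[\Theta]$, so that $J=\ideal{h}$. The following hypothesis is \cite[Assumption~4.1]{HNWX}.

\begin{ass}\label{ass}
Every KKT pair $(u,\Lambda)$ of \eqref{mpo} satisfies $\Lambda=\Theta(u)$.
\end{ass}

Put
\[
d_0:=\max\big\{\lceil\deg(f)/2\rceil,\ \lceil(\deg(G)+\deg(\Theta))/2\rceil\big\}.
\]
Then $f$, $G$, $\Theta$ and all $h_i$ have degree at most $2d_0$. For $k\ge d_0$, the relaxations of \eqref{strong} of order $k$ are the moment problem
\begin{equation}\label{mom}
\left\{\begin{array}{rl}
\fmom:=\inf & \langle f,y\rangle\\
\st & L^{(k)}_{h_i}[y]=0\quad(i=1,\dots,\ell),\\
 & L^{(k)}_G[y]\succeq0,\quad L^{(k)}_\Theta[y]\succeq0,\\
 & M_k[y]\succeq0,\quad y_0=1,
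\end{array}\right.
\end{equation}
and the sum-of-squares (SOS) problem
\begin{equation}\label{sos}
\left\{\begin{array}{rl}
\fsos:=\sup & \gamma\\
\st & f-\gamma\in\ideal{h}_{2k}+\qmod{G,\Theta}_{2k}.
\end{array}\right.
\end{equation}

\subsection{The tightness theorem}

\begin{theorem}[{Huang, Nie, Wang and Xie \cite[Theorem~4.2]{HNWX}}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $f_{\min}$ be attained at a KKT point of \eqref{mpo}. If $J+\qmod{G,\Theta}$ is Archimedean, then
\[
\fsos=\fmom=f_{\min}\qquad\text{for all sufficiently large }k.
\]
\end{theorem}

We prove this in Section~\ref{sc:proof}, without using any result of \cite{HNWX}.

\subsection{A comparison with earlier proofs}
As in \cite{NDS06,DNP07,Nie13,Nie19,HNWX}, the underlying reason for tightness is that $f$ has finitely many critical values. The simplification lies in how this fact is proved and in how it is used.

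\begin{itemize}
\item In \cite[Lemma~5.1]{HNWX}, finiteness is proved by joining points of an irreducible variety by a piecewise smooth path, stratifying the path by the rank of $G$, and differentiating a block factorization on each stratum. With Hilbert's Nullstellensatz, that lemma implies Lemma~\ref{lem:p} below, so only our proof of Lemma~\ref{lem:p} is new. Passing to a derivation is the usual algebraic way to prove statements of Sard type. The identity $(A'B)^2=0$ is what removes the rank analysis.

\item The rest of the proof in \cite[Sections~5.2--5.3]{HNWX} uses primary decomposition, Hilbert's Nullstellensatz, the real Nullstellensatz, Stengle's Positivstellensatz, a scalar description of the matrix inequalities, a gluing lemma, and the Archimedean Positivstellensatz. We keep only the last of these. The identity \eqref{key} replaces the others, together with the four cases.
\end{itemize}

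The ingredients of \eqref{key} have precedents. Truncated Taylor series of square roots give certificates of bounded degree in \cite{Nie13,Nie19,HNWX}. Lagrange interpolation polynomials evaluated at $f$ appear in \cite{AM13,Mai22} and in \cite[Section~6]{HNWX}. Sums of squares modulo a univariate polynomial or a zero-dimensional ideal are constructed in \cite{KMS21,BKM24}. Taking a square root by Hermite interpolation is classical for matrices \cite[Chapter~1]{Hig08}. The step we have not seen in this setting is to take the square root of the \emph{quotient} $(t-\gamma)/(t-a)$. This quotient is positive on both sides of $[a,\gamma]$, so critical values below $f_{\min}$ need no separate treatment.

\section{Proof of tightness}\label{sc:proof}

The proof of Theorem~\ref{thm:main} has three steps. The first two use none of its hypotheses.

\begin{description}
\item[{\rm Step 1}] Find a univariate polynomial $p$ with $p(f)\in J$ (Lemma~\ref{lem:p}).
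\item[{\rm Step 2}] Write $t-\gamma$ as a square times $t-a$, modulo $p$ (Lemma~\ref{lem:s}).
\item[{\rm Step 3}] Substitute $t=f$ and count degrees.
\end{description}

\subsection{Step 1: a univariate equation for the objective}

\begin{lem}\label{lem:p}
There is a nonconstant $p\in\re[t]$ such that $p(f)\in J$.
\end{lem}

\begin{proof}
It suffices to find a nonzero $p$, since we may multiply it by $t$. Suppose there is none. Then $J$ is disjoint from the multiplicatively closed set $S=\{p(f):0\ne p\in\re[t]\}$. By (A), some prime ideal $P\supseteq J$ is disjoint from $S$. Let $F$ be the fraction field of $\re[x]/P$, and let $\xi\in F^n$ be the image of $x$. Then $h(\xi)=0$, and $f(\xi)$ is transcendental over $\re$. By (B), $F$ has a derivation with $(f(\xi))'=1$.

Put $A=G(\xi)$ and $B=\Theta(\xi)$. The chain rule and $\nabla f(\xi)=\nabla G(\xi)^*[B]$ give
\[
1=\sum_{i=1}^n f_{x_i}(\xi)\,\xi_i'
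 =\sum_{i=1}^n\tr\big(G_{x_i}(\xi)B\big)\,\xi_i'=\tr(A'B).
\]
We also have $AB=0$. Transposing gives $BA=0$, and differentiating gives $A'B=-AB'$. Hence
\[
(A'B)^2=-A'(BA)B'=0 .
\]
A nilpotent matrix over a field has trace zero, which contradicts $\tr(A'B)=1$.
\end{proof}

\subsection{Step 2: an interpolation identity}

\begin{lem}\label{lem:s}
Let $a<\gamma$ be real numbers, and let $p\in\re[t]$ have degree $N\ge1$ and no root in $[a,\gamma]$. Then there are $s,q\in\re[t]$ of degree less than $N$ such that
\begin{equation}\label{uni}
t-\gamma=s(t)^2(t-a)+q(t)p(t).
\end{equation}
\end{lem}

\begin{proof}
If $(z-\gamma)/(z-a)=-r$ with $r\ge0$, then $z=(\gamma+ra)/(1+r)\in[a,\gamma]$. So the principal square root
\[
\rho(z):=\sqrt{\frac{z-\gamma}{z-a}}
\]
is holomorphic on $\cpx\setminus[a,\gamma]$, and $\rho(\bar z)=\overline{\rho(z)}$. Let $s$ be its Hermite interpolant at the roots of $p$, as in (C). Since $p$ is real, conjugating the coefficients of $s$ gives another such interpolant. By uniqueness, $s$ is real. On $\cpx\setminus[a,\gamma]$ we have
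\[
z-\gamma-s(z)^2(z-a)=(z-a)\big(\rho(z)+s(z)\big)\big(\rho(z)-s(z)\big).
\]
The left side is a real polynomial of degree at most $2N-1$. The right side vanishes at each root of $p$ to at least its multiplicity. So the left side equals $qp$ for a real polynomial $q$ of degree less than $N$.
\end{proof}

\subsection{Step 3: proof of tightness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ be a KKT point with $f(u)=f_{\min}$. By Assumption~\ref{ass}, it is feasible for \eqref{strong}. Thus $y=[u]_{2k}$ is feasible for \eqref{mom}, and evaluation at $u$ shows that every feasible $\gamma$ in \eqref{sos} is at most $f(u)$. Hence $\fmom\le f_{\min}$ and $\fsos\le f_{\min}$ for all $k\ge d_0$.

Take $p$ from Lemma~\ref{lem:p}, and let $N=\deg(p)$. Since $p$ has finitely many roots, we can fix $a<f_{\min}$ such that none lies in $[a,f_{\min})$. On the feasible set of \eqref{strong} we have $f\ge f_{\min}>a$. By Theorem~\ref{thm:SH} and the choice of $p$, we can fix representations
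\begin{equation}\label{fixed}
f-a=\sum_i\phi_ih_i+\sum_j\big(b_j^2+v_j^TGv_j+w_j^T\Theta w_j\big),
\qquad p(f)=\sum_i\psi_ih_i .
\end{equation}
Let $e_0$ bound the degrees of all $\phi_i,\psi_i,b_j,v_j,w_j$. Put $e:=e_0+2N\deg(f)$, and let $k\ge e+d_0$.

Now let $\gamma\in(a,f_{\min})$, and take $s,q$ from Lemma~\ref{lem:s}. Setting $t=f$ in \eqref{uni} and inserting \eqref{fixed}, we get
\begin{equation}\label{cert}
f-\gamma=\sum_i\tilde\phi_ih_i+\sum_j\big(\tilde b_j^2+\tilde v_j^TG\tilde v_j+\tilde w_j^T\Theta\tilde w_j\big),
\end{equation}
where
\[
\tilde\phi_i=s(f)^2\phi_i+q(f)\psi_i,\qquad
(\tilde b_j,\tilde v_j,\tilde w_j)=s(f)\cdot(b_j,v_j,w_j).
\]
All of these have degree at most $e\le k-d_0$, whatever $\gamma$ is. Every term of \eqref{cert} therefore has degree at most $2k$, so $\fsos\ge\gamma$.

Next, let $y$ be feasible for \eqref{mom}. By the same degree bound, $\langle\tilde\phi_ih_i,y\rangle$ is a linear combination of entries of $L^{(k)}_{h_i}[y]$, so it is zero. The other terms of \eqref{cert} give values of the quadratic forms $M_k[y]$, $L_G^{(k)}[y]$ and $L_\Theta^{(k)}[y]$, which are nonnegative. Hence $\langle f,y\rangle\ge\gamma$, and so $\fmom\ge\gamma$.

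Since $k$ does not depend on $\gamma$, letting $\gamma\uparrow f_{\min}$ completes the proof.
\end{proof}

\section{Conclusions and discussions}\label{sc:dis}

We derived the tightness of \eqref{mom}--\eqref{sos} from a trace computation and a univariate identity. The Archimedean condition entered once, to supply the certificate for $f-a$. Without it, the proof still shows that the SOS bounds cannot approach a finite limit without reaching it.

\begin{cor}\label{cor}
Let $\Theta$ be any symmetric $m$-by-$m$ matrix polynomial. If $c:=\sup_k\fsos$ is finite, then $\fsos=c$ for all sufficiently large $k$.
\end{cor}

\begin{proof}
Take $p$ from Lemma~\ref{lem:p}, and fix $a<c$ such that $p$ has no root in $[a,c)$. Some $\gamma_0>a$ is feasible for \eqref{sos} at some order. Hence $f-a=(f-\gamma_0)+(\gamma_0-a)$ has a representation as in \eqref{fixed}. The argument following \eqref{fixed} gives $\fsos\ge\gamma$ for all $k\ge e+d_0$ and all $\gamma\in(a,c)$.
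\end{proof}

The limit $c$ can be smaller than $f_{\min}$, so the Archimedean condition cannot simply be deleted from Theorem~\ref{thm:main}. The following example uses a parity argument of a well-known kind; compare \cite{JP01}.

\begin{example}
Let
\[
f=x_3^2,\qquad G=\diag(x_1,\ x_2,\ x_3-1-x_1^3x_2^3),\qquad \Theta=\diag(0,0,2x_3).
\]
Feasible points have $x_3\ge1$, and $f_{\min}=1$ is attained at the KKT point $(0,0,1)$. For a KKT pair $(x,\Lambda)$, the gradient equation gives
\[
\Lambda_{11}=6x_1^2x_2^3x_3,\qquad \Lambda_{22}=6x_1^3x_2^2x_3,\qquad \Lambda_{33}=2x_3 .
\]
Then $x_1\Lambda_{11}=0$ forces $x_1x_2=0$, so $\Lambda_{11}=\Lambda_{22}=0$. Since $\Lambda\succeq0$, we get $\Lambda=\Theta(x)$. Thus Assumption~\ref{ass} holds.

Let $\gamma$ be feasible for \eqref{sos}. Both $h$ and $\Theta$ vanish when $x_3=0$, so
\[
-\gamma=\sigma_0+\sigma_1x_1+\sigma_2x_2-\sigma_3(1+x_1^3x_2^3)
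\]
for sums of squares $\sigma_i\in\re[x_1,x_2]$. The lexicographic leading exponents of the nonzero summands are distinct modulo $2$, so the largest one cannot cancel. As the left side is constant, $\sigma_1=\sigma_2=\sigma_3=0$ and $\gamma\le0$. Since $f$ is a square, $\fsos=0<f_{\min}$ for every $k\ge d_0$.
\end{example}

\end{document}
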